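# On the smallest linearizations of quadratic assignment problems with generic flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linearization of the quadratic assignment problem (QAP) is a mixed integer linear program that reproduces the cost of every assignment. The classical small ones, due to Kaufman and Broeckx and to Xia and Yuan, add $\Theta(n^2)$ variables and constraints to the assignment model. In this paper we ask how many must be added, allowing integer variables and real coefficients that depend on the data in any way. We attach a rank parameter $\rho$ to every symmetric distance matrix and prove that, for almost every real symmetric flow matrix, the answer lies between $(\kappa\rho-1)n$ and $O(n(\rho+\log n)^2)$, where $\kappa>0$ is an absolute constant. In particular, almost every symmetric instance requires size $\Omega(n^{3/2})$. For almost all flows we determine the exact order in several standard cases: it is $n^{3/2}$ for the square grid and $n\log n$ for the hypercube. We also show that, for almost all data, the order $n^2$ is optimal among linearizations in which the added variables have rational coefficients, as they do in the classical ones.

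**Keywords:** quadratic assignment problem, linearization, mixed integer linear program, formulation size, lower bound

## 1 Introduction

The quadratic assignment problem (QAP) asks for a cheapest placement of $n$ interacting facilities in $n$ locations. In the form of Koopmans and Beckmann [16] it reads

$$\mathbf{QAP}:\quad \min\ f(X)=\sum_{i,j,k,l}a_{ik}b_{jl}x_{ij}x_{kl}\qquad s.t.\quad X=(x_{ij})\in\Pi_n. \tag{1.1}$$

Here $A=(a_{ik})$ is the flow matrix, $B=(b_{jl})$ is the distance matrix, and $\Pi_n$ is the set of permutation matrices. We identify $X$ with the permutation $\pi$ of $[n]=\{1,\dots,n\}$ for which $x_{i\pi(i)}=1$. Thus $f(X)=\sum_{i,k}a_{ik}b_{\pi(i)\pi(k)}$.

One of the oldest approaches to (1.1) is to rewrite it as a mixed integer linear program. Such linearizations are compared by their size and by the strength of their continuous relaxation. By size we mean the number of variables and constraints added to the model $X\in\Pi_n$. Kaufman and Broeckx [15] reached size $O(n^2)$ in 1978. Xia and Yuan [23] kept that size and strengthened the relaxation so that it dominates the Gilmore-Lawler bound. Further formulations of this type are given in [24], and their relaxations are compared with that of Adams and Johnson [1] in [13, 14].

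Much less is known about how small a linearization can be. The instances that need no added variables or constraints are studied in [6]. The exponential lower bounds for extended formulations [4, 7, 20] concern the quality of one convex relaxation that serves many objectives. They do not apply here, since we keep integrality and allow the data to enter the constraints. Counting parameters does not help either, because a single constraint on $X$ has more coefficients than a symmetric instance has free entries. We know of no published lower bound of order $n^{1+\varepsilon}$ for general linearizations.

In this paper we prove such a bound and identify the property of $B$ that causes it. Let $\rho(B)$ be the largest $r$ such that $B$ contains $r$ nonsingular $r\times r$ submatrices whose $2r$ index sets are pairwise disjoint. Let $S(A,B)$ be the least size of a linearization. For every symmetric $B$ and almost every symmetric $A$ we show that

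$$(\kappa\rho(B)-1)\,n\ \le\ S(A,B)\ \le\ O\big(n(\rho(B)+\log n)^2\big), \tag{1.2}$$

where $\kappa>0$ is an absolute constant. For almost all $B$ the left side has order $n^{3/2}$. The left side gives the true order for grids of fixed dimension at least two, for hypercubes, and for matrices with a bounded positive number of nonzero entries in each row. The lower bound also holds with high probability for random integer flows of sufficiently large polynomial bit length, provided the added integer variables are binary. Our value of $\kappa$ is very small, so these are asymptotic results.

This paper is organized as follows. In section 2 we recall the canonical linearizations and define the general model. The lower bound is proved in section 3. In section 4 we construct small linearizations and obtain the exact orders. Section 5 shows that the size in [15, 23] has optimal order within a restricted class. Concluding remarks are made in section 6.

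## 2 The canonical linearizations and the general model

The diagonals of $A$ and $B$ contribute only a linear term to $f$, which costs nothing in size. We therefore work under the following assumption throughout.

**Assumption 2.1.** *$A$ and $B$ are real symmetric matrices of order $n\ge4$ with zero diagonals.*

### 2.1 *The classical small linearizations*

Let $l_{ij}$ and $u_{ij}$ be the minimum and the maximum over $\Pi_n$ of $\sum_{k,l}a_{ik}b_{jl}x_{kl}$. For nonnegative data, the first linearization of Xia and Yuan [23] is

$$\begin{aligned}\min\quad&\sum_{i,j}y_{ij}\\ s.t.\quad&y_{ij}\ge l_{ij}x_{ij},&&i,j\in[n],\\ &y_{ij}\ge u_{ij}x_{ij}-u_{ij}+\sum_{k,l}a_{ik}b_{jl}x_{kl},&&i,j\in[n],\\ &X\in\Pi_n.\end{aligned}\tag{2.1}$$

Their second one has the same form with sharper constants. Replacing $l_{ij}$ by zero gives the formulation of Kaufman and Broeckx. Each adds $n^2$ variables and $2n^2$ inequalities.

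### 2.2 *General linearizations*

Let $x\in\mathbb R^{n^2}$ be the vector of entries of $X$.

**Definition 2.1.** A *linearization* of $(A,B)$ is a program

$$\begin{aligned}\min\quad&c_0+c^Tx+d^Tw\\ s.t.\quad&Ex+Mw\ge h,\\ &w\in\mathbb R^p,\quad w_s\in\mathbb Z\ \ (s\in J),\quad X\in\Pi_n,\end{aligned}\tag{2.2}$$

with real coefficients, such that for each fixed $X\in\Pi_n$ the minimum over $w$ is attained and equals $f(X)$. If $E$ has $m$ rows, the *size* is $m+p$. The least size of a linearization is $S(A,B)$.

Every part of (2.2) may depend on $(A,B)$. We do not require this dependence to be continuous or computable, and we ask nothing of the continuous relaxation.

Write $B[P,Q]$ for the submatrix with rows $P$ and columns $Q$.

**Definition 2.2.** The *block rank* $\rho(B)$ is the largest $r\ge0$ for which there are pairwise disjoint $r$-element sets $P_1,\dots,P_r,Q_1,\dots,Q_r\subseteq[n]$ such that every $B[P_a,Q_a]$ is nonsingular.

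We always have $\rho(B)\le\sqrt{n/2}$, and $\rho(B)=\lfloor\sqrt{n/2}\rfloor$ for almost every $B$.

**Definition 2.3.** $A$ is *generic for* $B$ if the numbers $a_{ik}$, $i<k$, are algebraically independent over the field $\mathbb Q(B)$ generated by the entries of $B$.

For fixed $B$, the matrices that are not generic lie in countably many algebraic hypersurfaces. Hence they form a set of Lebesgue measure zero.

## 3 A lower bound on the size

Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ such that, under Assumption 2.1, if $A$ is generic for $B$, then*

$$S(A,B)\ge(\kappa\rho(B)-1)\,n. \tag{3.1}$$

We first express every distance $b_{\pi(i)\pi(k)}$ as a fixed bilinear form in a dual and a primal solution of (2.2). If the program is small, products of many distances then span a small space of functions. Measuring complexity by the span of such products is an idea of Shoup and Smolensky [22], which Raz [21] applied to polynomial maps.

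The difficulty in our setting is that the primal solution contains the $n^2$ assignment variables, which are not charged to the size. We must therefore confine each facility to a short list of locations, and show that the products still span a large space.

### 3.1 *Differentiating a linearization*

Fix a linearization. For each $X\in\Pi_n$ choose an optimal $w(X)$. Fix the integer coordinates at their values in $w(X)$, and let $\lambda(X)\ge0$ be an optimal dual solution of the remaining linear program. Define the column vectors

$$\xi(X)=(1,x,w(X)),\qquad \mu(X)=(1,-\lambda(X))\in\mathbb R^{m+1}.$$

**Lemma 3.1.** *Let $A$ be generic for $B$. For all $i\ne k$ there is a real matrix $\Theta_{ik}$, independent of $X$, such that*

$$b_{\pi(i)\pi(k)}=\mu(X)^T\Theta_{ik}\,\xi(X)\qquad\text{for all }X\in\Pi_n. \tag{3.2}$$

**Proof** Let $\mathbb F$ be the field generated over $\mathbb Q(B)$ by the entries of $A$, the coefficients of (2.2), and the entries of all $w(X)$ and $\lambda(X)$. Complete the entries of $A$ above the diagonal to a transcendence basis of $\mathbb F$ over $\mathbb Q(B)$. Derivations extend through separable algebraic extensions [17, Chapter VIII, §5]. Hence the partial derivative with respect to $a_{ik}=a_{ki}$ extends to a derivation $\partial:\mathbb F\to\mathbb F$ that vanishes on $\mathbb Q(B)$. It satisfies $\partial f(X)=2b_{\pi(i)\pi(k)}$.

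Put

$$\Theta=\begin{pmatrix}c_0&c^T&d^T\\-h&E&M\end{pmatrix},$$

and apply $\partial$ to vectors and matrices entrywise. The vector $\Theta\xi$ consists of $f(X)$ followed by the slacks of the constraints. By complementary slackness, a slack with a nonzero multiplier is zero, and so its derivative is zero. Therefore

$$\partial f(X)=\mu^T\partial(\Theta\xi)=\mu^T(\partial\Theta)\xi+\mu^T\Theta\,\partial\xi .$$

By dual feasibility, $\mu^T\Theta$ vanishes in the columns of the continuous variables. All other coordinates of $\xi$ are integers, so $\partial\xi$ vanishes there. The last term is thus zero, and we take $\Theta_{ik}=\frac12\partial\Theta$. ■

This is the usual sensitivity formula of linear programming. The use of a derivation makes it valid for a single program, with no assumption on how that program was obtained from the data.

### 3.2 *Short lists of locations*

In this subsection let $r\ge1$ and let $P_a,Q_a$ $(a\in[r])$ be sets as in Definition 2.2. Put

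$$P=\bigcup_aP_a,\qquad Q=\bigcup_aQ_a,\qquad N=r^2=|P|=|Q|.$$

We will partition $P$ and $Q$ into new sets, called *lists*. The letters $I$ and $K$ denote lists in $P$ and in $Q$ respectively, and $L_t$ is the list containing $t\in P\cup Q$. Given such partitions, introduce a variable $z_{IK}$ for each pair of lists and consider the polynomial

$$\det\big(z_{L_sL_t}\,b_{st}\big)_{s\in P,\,t\in Q}. \tag{3.3}$$

**Lemma 3.2.** *$P$ and $Q$ can each be partitioned into at most $2r$ lists of size at most $r$ so that (3.3) contains, with nonzero coefficient, a monomial $\prod z_{IK}^{\nu_{IK}}$ satisfying*

$$\sum_{I,K}\binom{\nu_{IK}}2\le2N. \tag{3.4}$$

**Proof** Let $Z$ be an $r\times r$ matrix of variables. For colourings $\alpha:P\to[r]$ and $\beta:Q\to[r]$ put

$$D_{\alpha\beta}(Z)=\det\big(z_{\alpha(s)\beta(t)}b_{st}\big)_{s\in P,\,t\in Q},$$

and let $\mathcal V$ be the complex span of these polynomials. If $P_a$ and $Q_a$ receive colour $a$, then $D_{\alpha\beta}(\mathrm{Id})=\pm\prod_a\det B[P_a,Q_a]\ne0$. So $\mathcal V\neq0$.

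The space $\mathcal V$ is invariant under the substitutions $Z\mapsto U^TZV$. Indeed, the $(s,t)$ entry becomes $(u_s^TZv_t)b_{st}$, where $u_s$ is a column of $U$ and $v_t$ is a column of $V$. The determinant is linear in each of the $2N$ vectors $u_s,v_t$. Expanding them in unit vectors gives a combination of polynomials $D_{\alpha'\beta'}$.

Take $D\in\mathcal V$ whose symmetric coefficient tensor $\psi\in(\mathbb C^r\otimes\mathbb C^r)^{\otimes N}$ has norm one. The tensor of $D(U^TZV)$ is $(U\otimes V)^{\otimes N}\psi$. Choose independent Haar distributed unitary matrices $U,V$. Then draw a sequence of $N$ elements of $[r]\times[r]$, with probability equal to the squared modulus of the corresponding coordinate of this tensor. The product of the $N$ variables named by the sequence occurs in $D(U^TZV)$, and hence in some $D_{\alpha\beta}$.

The probability that two specified members of the sequence coincide is $\langle\psi,(\Sigma\otimes\Sigma\otimes\mathrm{Id})\psi\rangle$. Here one copy of $\Sigma$ acts on their two row indices and the other on their two column indices, and

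$$\Sigma=r\,\mathbb E\,(yy^*)\otimes(yy^*)$$

for a uniformly random unit vector $y\in\mathbb C^r$. This operator is $2/(r+1)$ times the orthogonal projector onto the symmetric tensors. The probability is therefore at most $4/N$, and the expected number of coinciding pairs is at most $2N$. So some $D_{\alpha\beta}$ contains a monomial whose exponents satisfy the bound in (3.4).

Finally, split each colour class of size $q$ into $\lceil q/r\rceil$ lists of size at most $r$. This gives at most $N/r+r=2r$ lists on each side. Identifying variables in (3.3) recovers $D_{\alpha\beta}$, so some monomial of (3.3) maps to the monomial just found. Splitting exponents does not increase the sum in (3.4). ■

Fix these lists and exponents. Each term of a determinant uses every row and column once, so

$$\sum_K\nu_{IK}=|I|,\qquad\sum_I\nu_{IK}=|K|. \tag{3.5}$$

Next we balance the blocks $B[I,K]$ by changing coordinates within each list. The argument is of the kind used for radial isotropy [8] and operator scaling [12]. All matrix norms below are Frobenius norms.

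**Lemma 3.3.** *There are nonsingular real matrices $G_I$ and $H_K$ such that the matrices*

$$C_{IK}=\frac{G_IB[I,K]H_K}{\|G_IB[I,K]H_K\|}\quad(\nu_{IK}>0),\qquad C_{IK}=0\quad(\nu_{IK}=0)$$

*satisfy, for all $I$ and all $K$ respectively,*

$$\sum_K\nu_{IK}C_{IK}C_{IK}^T\preceq2\,\mathrm{Id},\qquad\sum_I\nu_{IK}C_{IK}^TC_{IK}\preceq2\,\mathrm{Id}. \tag{3.6}$$

**Proof** Let $\delta\ne0$ be the coefficient of the monomial in Lemma 3.2. Replacing every block $B[I,K]$ by $G_IB[I,K]H_K$ multiplies $\delta$ by $\prod\det G_I\prod\det H_K$. The new coefficient is a sum of at most $N!$ signed products, each containing $\nu_{IK}$ entries of block $(I,K)$. Hence the blocks with $\nu_{IK}>0$ are nonzero, and

$$\Phi=\sum_{\nu_{IK}>0}\nu_{IK}\ln\|G_IB[I,K]H_K\|^2-\sum_I\ln(\det G_I)^2-\sum_K\ln(\det H_K)^2$$

is bounded below by $2\ln(|\delta|/N!)$. Choose the matrices so that $\Phi$ is within $1/4$ of its infimum.

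Suppose that $\sum_K\nu_{IK}\|C_{IK}^Tv\|^2>2$ for some $I$ and some unit vector $v$. Multiplying $G_I$ on the left by $(\mathrm{Id}-\frac12vv^T)^{1/2}$ changes $\Phi$ by

$$\sum_K\nu_{IK}\ln\Big(1-\tfrac12\|C_{IK}^Tv\|^2\Big)+\ln2<-1+\ln2<-\tfrac14 .$$

This is a contradiction. The second inequality is proved in the same way. ■

Let $\mathcal L=\prod_{t\in P\cup Q}L_t$. A point $\omega\in\mathcal L$ chooses a location $\omega_t\in L_t$ for each index $t$, with repetitions allowed. For a bijection $\sigma:P\to Q$ define

$$T_\sigma(\omega)=\prod_{s\in P}b_{\omega_s\,\omega_{\sigma(s)}}. \tag{3.7}$$

Since $|\mathcal L|\le r^{2N}=N^N$, the following bound is best possible apart from the constant.

**Proposition 3.1.** *The functions $T_\sigma$ on $\mathcal L$ span a space of dimension at least $(2^{-18}N)^N$.*

**Proof** For $s\in P$ and $t\in Q$ write $C_{st}=C_{L_sL_t}$. Lists have at most $r$ elements, and $\nu_{IK}\ge1$ whenever $C_{IK}\ne0$. So (3.6) gives

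$$\sum_{t\in Q}C_{st}C_{st}^T\preceq2r\,\mathrm{Id},\qquad\sum_{s\in P}C_{st}^TC_{st}\preceq2r\,\mathrm{Id}. \tag{3.8}$$

Identify functions on $\mathcal L$ with tensors in $\bigotimes_t\mathbb R^{L_t}$, and put $\widehat T_\sigma=\bigotimes_{s\in P}C_{s\sigma(s)}$. Consider the linear map that acts by $G_{L_s}$ on each factor $s\in P$ and by $H_{L_t}^T$ on each factor $t\in Q$. Every $\widehat T_\sigma$ is a scalar multiple of the image of $T_\sigma$ under this map. It is therefore enough to bound the rank of the Gram matrix $\Gamma$ of the $\widehat T_\sigma$. We use

$$\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\|\Gamma\|^2 .$$

First we bound the trace. If $\sigma$ maps exactly $\nu_{IK}$ elements of $I$ into $K$ for all $I,K$, then $\|\widehat T_\sigma\|=1$. By (3.5) there are $\prod|I|!\prod|K|!/\prod\nu_{IK}!$ such bijections. Since there are at most $2r$ lists on each side, both $\prod|I|!$ and $\prod|K|!$ are at least $N!/(2r)^N\ge(r/(2e))^N$. From $\nu!\le2^{\binom\nu2}$ and (3.4) we get $\prod\nu_{IK}!\le4^N$. Thus

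$$\operatorname{tr}\Gamma\ge\big(N/(16e^2)\big)^N. \tag{3.9}$$

Now we bound the norm. The union of two matchings $\sigma,\tau$ consists of alternating cycles, where a common edge counts as a cycle. The inner product $\langle\widehat T_\sigma,\widehat T_\tau\rangle$ is a product over these cycles. The cycle $s_1,t_1,\dots,s_\ell,t_\ell$ contributes

$$\operatorname{tr}\big(C_{s_1t_1}C_{s_2t_1}^TC_{s_2t_2}\cdots C_{s_\ell t_\ell}C_{s_1t_\ell}^T\big).$$

The last matrix has norm at most one. By the Cauchy-Schwarz inequality, the square of the trace is at most

$$\|C_{s_1t_1}C_{s_2t_1}^T\cdots C_{s_\ell t_\ell}\|^2 .$$

Sum this over all choices of the indices, distinct or not. Summing successively over $t_\ell,s_\ell,\dots,t_2,s_2$ removes one matrix at a time, at the cost of a factor $2r$ by (3.8). What remains is $\sum_{s_1,t_1}\|C_{s_1t_1}\|^2\le N^2$. The total is at most

$$N^2(2r)^{2\ell-2}\le N(4N)^\ell. \tag{3.10}$$

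An ordering $(s_a)$ of $P$, an ordering $(t_a)$ of $Q$ and a permutation $\eta$ of $[N]$ define a pair $(\sigma,\tau)$ by $\sigma(s_a)=t_a$ and $\tau(s_{\eta(a)})=t_a$. Each pair arises $N!$ times, and its alternating cycles correspond to the cycles of $\eta$. For fixed $\eta$, drop the requirement that the indices be distinct and apply (3.10) to each cycle. With $\mathrm{cyc}(\eta)$ denoting the number of cycles, we obtain

$$\|\Gamma\|^2\le\frac{(4N)^N}{N!}\sum_\eta N^{\mathrm{cyc}(\eta)}=(4N)^N\binom{2N-1}N\le(16N)^N .$$

Together with (3.9), this gives $\operatorname{rank}\Gamma\ge(N/(2^{12}e^4))^N\ge(2^{-18}N)^N$. ■

A permutation cannot use a location twice, so we need some control of the repetitions in $\omega$. Put $q=2^{46}$. Call a location *crowded* if it occurs more than $q$ times in $\omega$, and call an index $t$ crowded if $\omega_t$ is. Call $\omega$ *good* if it has at most $N/2$ crowded indices.

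**Corollary 3.1.** *The restrictions of the $T_\sigma$ to the good points span a space of dimension at least $(2^{-19}N)^N$.*

**Proof** We count the points that are not good. There are at most $4^N$ choices for the set of crowded indices and at most $4^N$ for the set of crowded locations. Each list is used by at most $r$ indices, so it contains at most $r/q$ crowded locations. Hence the number of such points is at most

$$16^Nq^{-N/2}r^{2N}=(2^{-19}N)^N.$$

Deleting a point lowers the dimension by at most one. The claim now follows from Proposition 3.1. ■

### 3.3 *Proof of Theorem 3.1*

We will have $\kappa\le1/3$, so we may assume $\rho(B)\ge2$. Put $r=\lfloor\rho(B)/2\rfloor\ge\rho(B)/3$ and $N=r^2$. Then $4N\le n$. A nonsingular matrix has nonsingular submatrices of every smaller order, so subsection 3.2 applies with this $r$. Fix a linearization. If $p>nr$, then (3.1) holds for its size, so assume $p\le nr$.

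We define a space of functions and bound its dimension from both sides.

*Step 1: the space.* Choose pairwise disjoint sets of facilities $F_t\subseteq[n]\setminus(P\cup Q)$, one for each $t\in P\cup Q$, all of size

$$g=\Big\lfloor\frac{n-2N}{2N}\Big\rfloor\ge\frac n{8N}.$$

A *configuration* is a pair $(\phi,\omega)$ with $\phi\in\prod_tF_t$ and $\omega$ good. It asks that facility $\phi_t$ be placed in location $\omega_t$. For $\zeta\in\prod_tF_t$ and a bijection $\sigma:P\to Q$, define

$$T_{\zeta\sigma}(\phi,\omega)=\mathbf 1[\phi=\zeta]\,T_\sigma(\omega)=\prod_{s\in P}\Big(\mathbf 1[\phi_s=\zeta_s]\,\mathbf 1[\phi_{\sigma(s)}=\zeta_{\sigma(s)}]\;b_{\omega_s\omega_{\sigma(s)}}\Big). \tag{3.11}$$

Let $\mathcal T$ be the span of these functions. Different values of $\zeta$ give disjoint supports. By Corollary 3.1 and $N=r^2$,

$$\dim\mathcal T\ge g^{2N}(2^{-19}N)^N\ge2^{-25N}\Big(\frac{nr}N\Big)^{2N}. \tag{3.12}$$

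*Step 2: from configurations to permutations.* Give each crowded index the label $\chi(t)=0$. For each location that is not crowded, give the indices that use it the labels $1,2,\dots$ in increasing order. This defines $\chi:P\cup Q\to\{0,\dots,q\}$. It divides the configurations into at most $(q+1)^{2N}$ classes according to $\chi$. Fix one class.

For $u,v\in[q]$ let $X^{uv}$ be the product of the transpositions $(\phi_t\ \omega_t)$, taken over all $t\in P$ with label $u$ and all $t\in Q$ with label $v$. These transpositions are disjoint. Off the diagonal, $X^{uv}$ can be nonzero only in the positions $(i,j)$ and $(j,i)$ with $i\in F_t$ and $j\in L_t$ for some $t$. There are at most $2nr$ such positions.

We attach two vectors to each configuration in the class.

- The vector $\Lambda$ lists $\mu(X^{uv})$ and the diagonal of $X^{uv}$, for all $u,v$. Its length is $q^2(m+n+1)$.
- The vector $W$ lists $\xi(X^{uv})$ for all $u,v$, omitting the off-diagonal entries of $X^{uv}$ outside the positions just described. It also lists the indicators $\mathbf 1[\phi_t=i,\ \omega_t=j]$ for all $t$, $i\in F_t$ and $j\in L_t$. Its length is at most $q^2(1+p+n+2nr)+nr\le6q^2nr$.

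*Step 3: the factors of (3.11).* Each factor is a quadratic form in the indicators, and hence in $W$. We claim that a factor whose two indices $s$ and $t=\sigma(s)$ are not crowded is also a bilinear form in $\Lambda$ and $W$.

Put $i=\zeta_s$, $k=\zeta_t$ and $X=X^{\chi(s)\chi(t)}$. The permutation $\pi$ of $X$ sends $i$ to $\omega_s$ if $\phi_s=i$, and fixes $i$ otherwise. Likewise it sends $k$ to $\omega_t$ if $\phi_t=k$, and fixes $k$ otherwise. The factor is therefore

$$(1-x_{ii})(1-x_{kk})\,b_{\pi(i)\pi(k)}=b_{\pi(i)\pi(k)}-x_{ii}\sum_lb_{il}x_{kl}-x_{kk}\sum_jb_{jk}x_{ij}+b_{ik}x_{ii}x_{kk}.$$

The first term on the right is bilinear in $\Lambda$ and $W$ by Lemma 3.1. The other terms are bilinear because $\Lambda$ contains the diagonal of $X$. The coefficients are the same for all configurations in the class, which proves the claim.

*Step 4: counting monomials.* At most $N/2$ indices are crowded, so the claim applies to at least $\ell=\lceil N/2\rceil$ of the factors. Use it for exactly $\ell$ of them. On our class, every $T_{\zeta\sigma}$ is then a polynomial that is homogeneous of degree $\ell$ in $\Lambda$ and of degree $2N-\ell\ge N$ in $W$.

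The number of monomials of degree $b\ge1$ in $a$ variables is at most $(e(1+a/b))^b$. Summing over the classes, we get

$$\dim\mathcal T\le(q+1)^{2N}\Big(\frac{20q^2(m+n)}N\Big)^{\ell}\Big(\frac{20q^2nr}N\Big)^{2N-\ell}. \tag{3.13}$$

Let $\theta=2^{-25}(q+1)^{-2}(20q^2)^{-2}$. Comparing (3.12) with (3.13) gives

$$\Big(\frac{m+n}{nr}\Big)^\ell\ge\theta^N\ge\theta^{2\ell}.$$

Hence $m\ge\theta^2nr-n$, and (3.1) holds with $\kappa=\theta^2/3$. ■

### 3.4 *Integer flows*

The bound does not depend on the flows being irrational. Call (2.2) a *mixed 0-1 linearization* if its constraints include $0\le w_s\le1$ for all $s\in J$.

**Corollary 3.2.** *There is an absolute positive integer $C$ with the following property. Fix $B$, and draw the $a_{ik}=a_{ki}$, $i<k$, independently and uniformly from $\{1,\dots,2^{n^C}\}$. With probability at least $1-2^{-n}$, every mixed 0-1 linearization of $(A,B)$ has size at least $(\kappa\rho(B)-1)n$.*

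**Proof** Let $\mathcal A$ be the set of real flow matrices that have a smaller mixed 0-1 linearization. There are polynomially many possibilities for $(m,p,|J|)$. For each of them, the existence of such a linearization is expressed by the following formula over the reals: there are coefficients such that for all $X,w'$ there is $w$ such that, if $X\in\Pi_n$, then $w$ is feasible with value $f(X)$, and $w'$ is infeasible or has value at least $f(X)$.

Binary restrictions are quadratic equations. So the formula has three quantifier blocks, polynomially many variables, and polynomially many polynomials of degree at most three. By quantifier elimination [5, Theorem 14.16], it is equivalent to a Boolean combination of sign conditions on $2^{n^{O(1)}}$ polynomials in $A$, each of degree $2^{n^{O(1)}}$.

Let $\Psi$ be the product of all the nonzero polynomials obtained. If $A\in\mathcal A$ and $\Psi(A)\ne0$, then $\mathcal A$ contains a neighbourhood of $A$, and hence a generic matrix. This contradicts Theorem 3.1. So $\Psi$ vanishes on $\mathcal A$. By the Schwartz-Zippel lemma the probability of $\mathcal A$ is at most $(\deg\Psi)/2^{n^C}$, which is at most $2^{-n}$ for large enough $C$. ■

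## 4 Small linearizations

The constructions in this section work for every $A$, and all their added variables are continuous. We build each program in stages, so that for every $X\in\Pi_n$ the constraints have exactly one solution $w$. Call a function on $\Pi_n$ *available* if it is an affine function of $x$ and of the variables introduced so far. Once $f$ is available, we have a linearization.

The basic step is the standard linearization of a product [10, 18].

**Lemma 4.1.** *If $\beta$ and $v$ are available and $\beta$ takes only the values 0 and 1, then $\beta v$ can be made available by adding one variable and four inequalities.*

**Proof** Let $R=\max_{\Pi_n}|v|$. The unique solution $y$ of $|y|\le R\beta$ and $|y-v|\le R(1-\beta)$ is $y=\beta v$. ■

To move quantities between facilities and locations we use sorting networks. They were used in formulations of permutation problems in [9, 11].

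**Lemma 4.2.** *Let $v_1,\dots,v_n$ be vectors of $s$ available quantities each. The vectors $v_{\pi^{-1}(j)}$, $j\in[n]$, can be made available at a cost of $O(n(s+\log n)\log n)$ in size. The same holds for the vectors $v_{\pi(i)}$, $i\in[n]$.*

**Proof** The binary digits of $\pi(i)$ are linear in $x$. Attach them to $v_i$ as a key, and sort the records by a network of $O(n\log n)$ comparators [2]. By Lemma 4.1 a Boolean operation costs $O(1)$, so the bit $\beta$ that compares two keys costs $O(\log n)$. Each pair of fields $(v,v')$ is then replaced by $(v+\beta(v'-v),\,v'-\beta(v'-v))$, at the cost of one product. For the second statement attach the key $\pi^{-1}(j)$ to $v_j$. ■

The *cut matrix* of a set $U\subseteq[n]$ has $(j,l)$ entry 1 if exactly one of $j,l$ belongs to $U$, and 0 otherwise.

**Proposition 4.1.** *The following bounds hold for every $A$.*

*(a) If $B$ is a linear combination of $s$ cut matrices, then $S(A,B)\le5ns$.*

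*(b) If $B$ has rank $s$, then $f$ can be made available with size $O(n(s+\log n)\log n)$. Here $B$ may be any real square matrix.*

*(c) If each row of $B$ has at most $\Delta$ nonzero entries, then $S(A,B)=O(\Delta n^{3/2})$.*

**Proof** (a) For a set $U$, the linear function $\beta_i=\sum_{j\in U}x_{ij}$ is 0-1 valued. The cut matrix of $U$ contributes $2\sum_i\beta_i\sum_ka_{ik}(1-\beta_k)$ to $f$. This takes $n$ products.

(b) Write $b_{jl}=u_j^Tv_l$ with $u_j,v_l\in\mathbb R^s$. The vectors $y_i=\sum_{k,l}a_{ik}x_{kl}v_l$ are linear in $x$, and $f=\sum_ju_j^Ty_{\pi^{-1}(j)}$. Apply Lemma 4.2.

(c) $B$ is a sum of $\Delta$ matrices with at most one nonzero entry in each row. It is therefore enough to treat

$$\sum_j\gamma_j\,a_{\pi^{-1}(j),\,\pi^{-1}(\tau(j))} \tag{4.1}$$

for fixed numbers $\gamma_j$ and a fixed map $\tau:[n]\to[n]$. Put $k(i)=\pi^{-1}(\tau(\pi(i)))$. The digits of $\pi^{-1}(\tau(j))-1$ are linear in $x$, so Lemma 4.2 makes the digits of all $k(i)-1$ available.

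We now look up $a_{i,k(i)}$ by a square root splitting, as in [19]. Let $R$ be the least power of two with $R^2\ge n$, and write $k(i)-1=Rk_1+k_0$ with $0\le k_0,k_1<R$. The indicators $\mathbf 1[k_1=u]$ and $\mathbf 1[k_0=v]$ are built digit by digit with $O(R)$ products. Taking entries outside $A$ to be zero, we have

$$a_{i,k(i)}=\sum_{u=0}^{R-1}\mathbf 1[k_1=u]\Big(\sum_{v=0}^{R-1}a_{i,\,1+Ru+v}\,\mathbf 1[k_0=v]\Big).$$

This takes $R$ further products. A second use of Lemma 4.2 moves the value $a_{i,k(i)}$ to position $\pi(i)$, after which (4.1) is available. The total cost is $O(nR+n\log^2n)=O(n^{3/2})$. ■

Part (b) leads to the upper bound in (1.2).

**Theorem 4.1.** *Under Assumption 2.1, $S(A,B)=O(n(\rho(B)+\log n)^2)$ for all $A$ and $B$.*

**Proof** Write $\rho=\rho(B)$. Take a maximal family of nonsingular submatrices of order $\rho+1$ whose row and column sets are all pairwise disjoint. By Definition 2.2 it has at most $\rho$ members. Among the locations it does not use, choose disjoint sets $P_0,Q_0$ of largest size such that $B[P_0,Q_0]$ is nonsingular. Since the family is maximal, $|P_0|\le\rho$.

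Let $U$ be the set of all locations used so far, so that $|U|\le2\rho(\rho+2)$. For distinct $j,l\notin U$ the matrix $B[P_0\cup\{j\},Q_0\cup\{l\}]$ is singular. Hence

$$b_{jl}=B[j,Q_0]\,B[P_0,Q_0]^{-1}B[P_0,l],$$

where the right side is zero if $P_0$ is empty. Define $b'_{jl}$ by the right side for all $j,l\notin U$, and let $b'_{jl}=0$ otherwise. Then $B'$ has rank at most $\rho$.

Since $A$ has zero diagonal, the terms of $f$ with both locations outside $U$ sum to the objective function of $(A,B')$. Proposition 4.1(b) makes this sum available. The other terms can be written as $\sum_{i\in[n]}\sum_{j\in U}x_{ij}v_{ij}$ with $v_{ij}$ linear in $x$. They take $n|U|=O(n\rho^2)$ products. ■

Combining Theorems 3.1 and 4.1, we can say exactly when linearizations of nearly linear size exist.

**Corollary 4.1.** *Let $(A_n,B_n)$ be a sequence of instances of order $n$, with $A_n$ generic for $B_n$. Then $S(A_n,B_n)\le n(\log n)^{O(1)}$ if and only if $\rho(B_n)\le(\log n)^{O(1)}$.*

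For several standard distance matrices, Theorem 3.1 is sharp up to a constant factor.

**Theorem 4.2.** *Under Assumption 2.1, let $A$ be generic for $B$. Then $S(A,B)$ has the order given in Table 1.*

Table 1. The smallest linearization for generic flows

| Matrix $B$ | $S(A,B)$ |
|---|---|
| Manhattan distances on the grid $[t]^d$, $n=t^d$, with $d\ge2$ fixed | $\Theta(n^{1+1/d})$ |
| Hamming distances on $\{0,1\}^d$, $n=2^d$ | $\Theta(n\log n)$ |
| Between 1 and $\Delta$ nonzero entries in each row, with $\Delta$ fixed | $\Theta(n^{3/2})$ |

**Proof** The grid metric is a sum of $d(t-1)$ cut matrices, and the Hamming metric is a sum of $d$. So all three upper bounds follow from Proposition 4.1. By Theorem 3.1 it remains to bound $\rho(B)$ from below.

The grid contains at least $t$ disjoint parallel lines. On each line take the points $2a-1$ as rows and the points $2b$ as columns, for $1\le a,b\le\lfloor t/2\rfloor$. With $z=2b-2a+1$, their distance is $2\max(z,0)-z$. The first term gives a triangular matrix with nonzero diagonal, and the second gives a matrix of rank at most two. Hence $\rho(B)\ge\lfloor t/2\rfloor-2$.

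For the hypercube put $r=\lfloor d/2\rfloor$. There are at least $2^{r-1}\ge r$ binary vectors $z$ supported on the coordinates $r+1,\dots,d-1$. For each of them take the rows $z+e_a$ and the columns $z+e_d+e_a$, for $a\in[r]$, where the $e_a$ are unit vectors. All these points are distinct. Each submatrix has diagonal entries 1 and all other entries 3, so it is nonsingular. Hence $\rho(B)\ge r$.

In the last case, the graph of nonzero entries of $B$ has at least $n/2$ edges and maximum degree at most $\Delta$. Choose an induced matching greedily. Each chosen edge excludes at most $2\Delta^2$ edges, so the matching has at least $n/(4\Delta^2)$ edges. Any $r$ of them give a nonsingular diagonal submatrix of order $r$. Hence $\rho(B)\ge\lfloor\sqrt n/(2\Delta)\rfloor$. ■

## 5 Optimality of the classical size in a restricted class

In (2.1) the data occur only in the coefficients of $X$ and in the constant terms. The added variables have coefficients $0$ and $\pm1$. This is what makes the dual feasible set in the Benders decomposition of [15, 23] independent of the data. We show that programs with this feature need quadratic size, and that a few data-dependent coefficients do not change the conclusion. The proof is a count of dimensions, in the spirit of the bounds for quadratizations in [3].

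**Theorem 5.1.** *Under Assumption 2.1, suppose that the entries of $A$ and $B$ above the diagonal are jointly algebraically independent over $\mathbb Q$. Consider a linearization (2.2) in which the entries of $M$ and $d$ generate a field $\mathbb F$ of transcendence degree $\delta$ over $\mathbb Q$. Then, with $R=\binom{n-2}2$,*

$$(m+1)(n^2+1)+1\ge R(R-\delta). \tag{5.1}$$

*In particular, if $\delta=o(n^2)$, then $m\ge(\frac14-o(1))n^2$, whatever the number of variables.*

**Proof** Fix $X$ and optimal values $w_J$ of the integer variables. The dual of the remaining linear program has nonnegative variables and equality constraints with coefficients in $\mathbb F$. It therefore has an optimal vertex $\lambda\in\mathbb F^m$. By duality,

$$f(X)=c_0+c^Tx+d_J^Tw_J+\lambda^T(h-Ex-M_Jw_J).$$

So every $f(X)$ lies in the $\mathbb F$-linear span $\mathcal W$ of 1 and the entries of $c_0,c,h,E$. The dimension of $\mathcal W$ is at most the left side of (5.1).

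For $i<k\le n-2$ put

$$\alpha_{ik}=a_{ik}-a_{n-1,k}-a_{in}+a_{n-1,n},$$

and define $\beta_{jl}$ from $B$ in the same way. Consider four permutations that map $\{i,n-1\}$ onto $\{j,n-1\}$ and $\{k,n\}$ onto $\{l,n\}$ in all possible ways, and that agree elsewhere. In the alternating sum of their costs, only the interactions between the two pairs survive. That sum equals $2\alpha_{ik}\beta_{jl}$. Hence all products $\alpha_{ik}\beta_{jl}$ belong to $\mathcal W$.

The $2R$ numbers $\alpha_{ik},\beta_{jl}$ are algebraically independent over $\mathbb Q$. We can therefore delete $\delta_1$ of the $\alpha_{ik}$ and $\delta_2$ of the $\beta_{jl}$, with $\delta_1+\delta_2\le\delta$, so that the rest are algebraically independent over $\mathbb F$. The remaining products are linearly independent over $\mathbb F$, and their number is $(R-\delta_1)(R-\delta_2)\ge R(R-\delta)$. ■

The linearizations of Kaufman and Broeckx and of Xia and Yuan have $\delta=0$ and $m=2n^2$. For almost all nonnegative symmetric data, their number of constraints is thus within a factor $8+o(1)$ of the least possible in this class.

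## 6 Conclusions and further work

For generic symmetric flows, we have shown that the block rank of the distance matrix determines the least size of a linearization, divided by $n$, up to squaring and logarithmic terms. The lower bound allows arbitrary real coefficients and general integer variables. It reaches $\Omega(n^{3/2})$, and it is attained up to a constant factor by the three families in Table 1.

Two limitations remain. First, for two dense generic matrices our results place the unrestricted minimum between the orders $n^{3/2}$ and $n^2$, and they do not determine its exponent. Theorem 5.1 shows that a formulation of size $o(n^2)$ for such data must have $\Omega(n^2)$ algebraically independent coefficients on its added variables. Second, Corollary 3.2 needs flows of polynomial bit length, and we prove nothing for 0-1 flows. A lower bound for such data would need a replacement for Lemma 3.1.
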